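# Convex-area-wise Linear Regression on Arbitrary Data in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex-area-wise linear regression (CALR) fits a linear model on each of $M$ disjoint convex areas and a default model elsewhere. Lyu and Li gave an algorithm for separable datasets whose worst-case time is quadratic. We remove the separability assumption and lower the exponent. For $n$ arbitrary $B$-bit points in fixed dimension $d$, we find a model whose squared error is at most $d+2+\eta$ times the optimum for $M$ areas. The expected time is $n^{2-2/(\lfloor d/2\rfloor+1)+\gamma}(MB/\eta)^{O(1)}$ for any $\gamma>0$. The model has $(2M/\eta)^{O(d)}$ areas, independently of $n$. For $d\ge6$ both relaxations are needed: a ratio below $\lfloor d/2\rfloor-1$ is NP-hard even with extra areas, and without extra areas every finite ratio is NP-hard. On separable data we obtain the ratio $1+\eta$ for the largest residual.

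## 1 Introduction

Multiple-model linear regression describes a dataset $DS=\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\mathbb R$ by several linear models, each responsible for part of the space. In the convex-area-wise version of Lyu and Li [18], $M$ local models act on disjoint convex polyhedra and one default model acts on the rest. The polyhedra may have arbitrarily many facets.

The main result of [18, Theorem 3] concerns *separable* datasets, which such a function fits up to a small error. Their algorithm casCALR takes expected time
$$O(q^{d+1}M^{d+2}nd+M^2nn'),\tag{1}$$
where $1/q=1-(M+1)d/n$ and $n'$ is the largest number of points in an area. We know of no later improvement. The available methods have four limitations.

1. For non-separable data, [18] offers a mixed integer program and, for $M=1$, exhaustive search. An efficient algorithm is posed there as an open problem.
2. Bound (1) is quadratic once an area holds a constant fraction of the points.
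3. The analysis of casCALR needs $d+1$ points of one model to reveal that model. This can fail for noisy or degenerate data.
4. Other guarantees for piecewise regression concern pieces of constant complexity, with no default model. The pieces are triangles in the plane [2,4] or axis-parallel boxes [12,17]. Choosing a single convex area of maximum weight takes cubic time in the plane [9] and is NP-hard for $d\ge3$ [1].

Put $\beta=1-1/(\lfloor d/2\rfloor+1)$. Thus $2\beta<2$ for every $d$, and $2\beta=1$ for $d=2,3$. Our contributions are the following.

- **Arbitrary data (Theorems 2 and 3, the main result).** We achieve the ratio $d+2+\eta$ for the squared error with $\tilde O((M^5/\eta)^d)$ areas, in time $n^{2\beta+\gamma}(MB/\eta)^{O(1)}$. Here $\tilde O$ hides a power of $\log(2M/\eta)$.
- **Limits (Theorem 1).** The ratio is optimal up to a factor tending to 2 as $d$ grows. Time polynomial in $M$ requires extra areas.
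- **Separable data (Theorem 4).** If residuals at most $\varepsilon$ are possible with $M$ areas, we achieve $(1+\eta)\varepsilon$ with $\tilde O(M^{2d})$ areas in the same time. There is no condition on $\varepsilon$, on the models or on the position of the points.
- **Few areas (Theorems 5 and 6).** When samples do reveal the models, we fit the data exactly and faster than (1). For constant $M$, the ratio $d+2+\eta$ is attainable in polynomial time with $M$ areas.

The main algorithm repeatedly splits space into simplices and places one area in each. Two arguments let all simplices share one default model. On a simplex where the optimum is simple, its models can be approximated with small relative error (Lemma 4). The other simplices can be charged to the simple ones, although the optimal default model is unknown (Lemma 5).

Section 2 states the problem, the hardness results and the tools. Section 3 presents and analyzes the algorithms, and Section 4 lists what remains open. The main result is proved in Section 3, and the other theorems in the appendices.

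## 2 Preliminaries and Problem Definition

Throughout, $d\ge2$ and an arbitrarily small $\gamma>0$ are fixed, and hidden constants may depend on them. We take $M\ge1$ and $0<\eta\le1$. Except in Theorem 5, the coordinates of the data are integers of at most $B$ bits, where $B\ge\max\{2,\log_2 n\}$. Points may repeat. Time counts arithmetic operations.

### 2.1 Convex-area-wise Linear Regression

**Definition 1 ([18]).** A *convex-area-wise linear function* (CALF) $\phi$ with $M$ areas consists of affine *models* $f_0,\dots,f_M$ and disjoint, possibly empty, closed convex polyhedra $C_1,\dots,C_M$. It equals $f_k$ on $C_k$ and the *default model* $f_0$ elsewhere. The model used at a point *serves* that point.

**Definition 2.** Let $\mathrm{SSE}(\phi)=\sum_i(\phi(x_i)-y_i)^2$, and let $\mathrm{OPT}_M$ be its minimum over CALFs with $M$ areas. The dataset is *$(M,\varepsilon)$-separable* if some CALF with $M$ areas has $|\phi(x_i)-y_i|\le\varepsilon$ for all $i$.

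Every $(M,\varepsilon,\delta)$-convex-area separable dataset of [18] is $(M,\varepsilon)$-separable.

In any CALF that we compare against, we shrink each area to the convex hull of its data points. This changes no residual. By Cramer's rule, any two nonempty areas then have a *separator*: an affine function with $O(B)$-bit integer coefficients that is positive on one and negative on the other. Likewise, the models of a least-squares optimum can be taken to have $O(B)$-bit rational coefficients, since they solve normal equations.

We use two large sets, which are never listed explicitly.

- $\mathcal G$ consists of the integer vectors $(v,u)$ with $1\le v\le2^{c_1B}$ and $\|u\|_\infty\le2^{c_1B}$. Such a vector stands for the function $x\mapsto u\cdot(1,x)/v$. The constant $c_1$ is chosen so that $\mathcal G$ contains the optimal models.
- $\mathcal H$ consists of the affine functions with integer coefficients in $[-2^{c_2B},2^{c_2B}]$. The constant $c_2$ is chosen so that $\mathcal H$ contains the separators, and a positive multiple of every $k_1g_1+k_2g_2+k_3g_3$ with $g_j\in\mathcal G$ and integers $|k_j|\le4$.

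### 2.2 Limits of Approximation

The following theorem is proved in Appendix A.

**Theorem 1.** *Let $d\ge6$ and $B=O(\log n)$.*

1. *For all constants $M'\ge1$ and $1\le\alpha<\lfloor d/2\rfloor-1$, it is NP-hard to find a CALF with $M'$ areas and $\mathrm{SSE}\le\alpha\,\mathrm{OPT}_1$.*
2. *When $M$ is part of the input, it is NP-hard to decide whether $\mathrm{OPT}_M=0$.*

### 2.3 Tools

**Fact 1 ([14]).** Consider sets that are Boolean combinations of $O(1)$ halfspaces in fixed dimension, and let $r\ge2$. With probability at least $1/2$, a sample of $O(r\log r)$ independent points from a distribution meets every such set of measure greater than $1/r$.

**Fact 2 ([8]).** In fixed dimension, the integer points of a rational polytope can be counted in polynomial time.

Suppose a weight on $\mathcal G$ or $\mathcal H$ is constant on each face of a given hyperplane arrangement. By Fact 2, we can compute in polynomial time the weight of any set as in Fact 1. We can also sample proportionally to the weight, by bisecting coordinates. Handling weights in groups like this goes back to Maass and Warmuth [19].

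**Fact 3 ([3,21]).** Given $m$ halfspaces in $\mathbb R^d$ and $m\le s\le m^{\lfloor d/2\rfloor}$, there is a structure with preprocessing time $O(s^{1+\gamma})$ and amortized deletion time $O(s^{1+\gamma}/m)$ that solves a linear program over the halfspaces in time $O(m^{1+\gamma}/s^{1/\lfloor d/2\rfloor})$.

A *hull query* for a point $x$ and a set $R$ returns either a closed halfspace containing $R$ but not $x$, or at most $d+1$ points of $R$ whose hull contains $x$. It reduces to two linear programs in $d$ variables. Among non-vertical hyperplanes above $R$ we find the lowest at $x$, and among those below $R$ the highest. If neither program separates $x$, then $x$ lies in the hull of the two optimal bases, and Carathéodory's theorem applies.

Take $s=\min\{m^{\lfloor d/2\rfloor},(\nu m)^\beta\}$ and rescale $\gamma$. Then $\nu\ge m$ hull queries and deletions on $m$ points cost
$$O\big((\nu+(\nu m)^\beta)\,m^\gamma\big).\tag{2}$$

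A *spanner* [6] of a finite family of vectors is a basis of its span, chosen from the family, in which every member has coefficients in $[-1,1]$. A basis of maximum volume is a spanner by Cramer's rule. In fixed dimension, one can therefore be found in polynomial time.

## 3 Algorithm and Analysis

Fix a least-squares optimum with models $f_0,\dots,f_M\in\mathcal G$ and absolute residuals $e_i^*$. We begin with three sub-algorithms.

The first chooses an area for two given models. An *island* of a set $P$ of data points is a subset $A$ that contains every point of $P$ in $\operatorname{conv}A$. For affine functions $g,f$, put
$$R_A(g,f)=\Big(\sum_{i\in P\setminus A}(g(x_i)-y_i)^2+\sum_{i\in A}(f(x_i)-y_i)^2\Big)^{1/2}.$$

**Lemma 1.** *There is a procedure $\mathrm{label}(P,g,f)$ that takes time $O(|P|^{2\beta+\gamma})$ and returns an island $A$ with $R_A(g,f)^2\le(d+2)R_{A'}(g,f)^2$ for every island $A'$. It also returns a polyhedron that meets $P$ exactly in $A$.*

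*Proof.* We use the charging method of Bar-Yehuda and Even [7]. Call a point red if $f$ fits it strictly better than $g$, and blue otherwise. Its budget is the absolute difference of its two squared residuals. An island *misplaces* the red points outside it and the blue points inside it. Its squared cost is a fixed nonnegative amount plus the budgets of the misplaced points.

Maintain the set $R$ of red points with positive remaining budget, and process the blue points in turn. While the current blue point has positive budget and lies in $\operatorname{conv}R$, form a *conflict* from it and the red points returned by a hull query. Subtract the smallest remaining budget in the conflict from all its members.

Finally, query every point and let $A=P\cap\operatorname{conv}R$. The halfspaces returned by these last queries define the polyhedron.

Let $\mu$ be the sum, over all conflicts, of the amount subtracted from each member. Every point misplaced by $A$ has exhausted its budget, so these budgets total at most $(d+2)\mu$. Every island misplaces a member of each conflict, so it pays at least $\mu$. Each conflict exhausts a point, so there are $O(|P|)$ operations and (2) gives the time. ∎

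The second sub-algorithm finds a short list of models, ignoring areas. For $F\subset\mathcal G$, put $e_i^F=\min_{h\in F}|h(x_i)-y_i|$ and $E(F)=\sum_i(e^F_i)^2$. We combine iterative reweighting [10,11] with sampling by squared error [5].

**Lemma 2.** *In expected time $n(MB)^{O(1)}$ one can find $F\subset\mathcal G$ of size $O(M\log 2M)$ such that $E(F)\le2\,\mathrm{OPT}_M$ with probability at least $1-1/n$.*

*Proof.* Let $r=32(M+1)$ and $T_0=16(M+1)\lceil\log_2|\mathcal G|\rceil+1$. Start with unit weights on $\mathcal G$ and run $T_0$ rounds. In each round:

1. Draw a sample $F$ as in Fact 1, and stop if $E(F)=0$.
2. Choose $i$ with probability $(e_i^F)^2/E(F)$.
3. If $S=\{g\in\mathcal G:|g(x_i)-y_i|<e_i^F\}$ has at most a $1/r$ fraction of the weight, double its weights.

Return the best $F$ seen. Fact 2 gives the time bound.

Call a round lucky if $E(F)\le2\,\mathrm{OPT}_M$ or the weight of some $f_j$ doubles. With probability at least $1/2$, the sample has the property in Fact 1. Then $S$ is doubled, because it misses $F$. If $E(F)>2\,\mathrm{OPT}_M$, the points with $e_i^F>e_i^*$ carry more than half of $E(F)$, and for each of them $S$ contains some $f_j$. So a round is lucky with probability at least $1/4$, whatever happened before.

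By Chernoff's bound, at least $T_0/8$ rounds are lucky, except with probability $e^{-T_0/32}\le1/n$. Suppose this holds but no round has $E(F)\le2\,\mathrm{OPT}_M$. Comparing the heaviest $f_j$ with the total weight gives
$$2^{T_0/(8(M+1))}\le|\mathcal G|(1+1/r)^{T_0}\le|\mathcal G|\,2^{T_0/(16(M+1))}.$$
This contradicts the choice of $T_0$. ∎

The third sub-algorithm splits space. A *partition* divides $[-2^B,2^B]^d$ into disjoint relatively open simplices of any dimensions, called *cells*. An affine function *cuts* a cell if it is positive at one vertex and negative at another. Otherwise its sign ($+$, $-$ or $0$) is constant on the cell. The construction adapts the reweighting behind Matoušek's partition theorem [20].

**Lemma 3.** *Let $r\ge2$ and $T=\lceil r\log_2|\mathcal H|\rceil$. In expected time $(rB)^{O(1)}$ one can produce $T$ partitions in sequence, each with at most $N=O((r\log r)^d)$ cells and with $O(B)$-bit rational vertices, so that the following holds. After seeing partition $t$, the caller gives its cells arbitrary weights $p_t\ge0$ of sum at most 1. Then for any $K$ functions in $\mathcal H$, there is a round $t$ in which the cells cut by at least one of them have total weight at most $3K/r$.*

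*Proof.* Keep a mass on $\mathcal H$, initially 1 on every member. In each round, sample $O(r\log r)$ functions according to the mass. Triangulate the arrangement of their zero sets inside the box, using only its vertices. This gives $O((r\log r)^d)$ cells [22, §6.5], none cut by a sampled function. By Fact 1, with probability at least $1/2$ every cell is cut by at most a $1/r$ fraction of the mass. Check this, and resample until it holds.

Let $p_t(h)$ be the weight of the cells cut by $h$. Multiply the mass of $h$ by $1+p_t(h)$. The total mass grows by a factor of at most $1+1/r$. Since $1+p\ge2^p$ on $[0,1]$, every $h$ satisfies
$$2^{\sum_tp_t(h)}\le|\mathcal H|(1+1/r)^T\le2^{3T/r}.$$
Take logarithms, sum over the $K$ functions and average over $t$.

The mass of $h$ depends only on its signs at the $O(TN)$ vertices seen so far. Hence Fact 2 applies and gives the time bound. ∎

### 3.1 The Algorithm for Arbitrary Data

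Let $\lambda\le1/2$ be a sufficiently small constant multiple of $\eta$. Let $\Gamma$ consist of $0$ and the numbers $\pm(1+\lambda)^j$ with absolute value in $[2^{-c_3B},2^{c_3B}]$. Then $|\Gamma|=O(B/\lambda)$. The difference of two members of $\mathcal G$ at a cell vertex is an $O(B)$-bit rational. So for a large enough constant $c_3$, it can be rounded into $\Gamma$ with relative error at most $\lambda$.

**Options.** Cells without data are ignored. For a cell $\sigma$ with data set $P_\sigma$, choose the *pair* $(a,b)\in F^2$ that minimizes
$$E_\sigma=\sum_{i\in P_\sigma}e_i^2,\qquad e_i=\min\{|a(x_i)-y_i|,\ |b(x_i)-y_i|\}.$$
A *candidate* is a function $a+u$ or $b+u$ on $\sigma$, where $u$ is affine and its values at the vertices of $\sigma$ lie in $\Gamma$. The *options* of $\sigma$ are the island $P_\sigma$ and the islands $\mathrm{label}(P_\sigma,g,f)$ for all candidates $g,f$.

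The cost of option $A$ under the default model $g$ is $q_A(g)=\min_fR_A(g,f)^2$. This is a nonnegative polynomial of degree at most two in the coefficients of $g$. Three of these costs have names:

- $w_\sigma$ is the cost of $P_\sigma$, which does not depend on $g$;
- $q_\sigma^a$ is the cost of $\mathrm{label}(P_\sigma,a,b)$;
- $q_\sigma^b$ is the cost of $\mathrm{label}(P_\sigma,b,a)$.

Put
$$\psi_\sigma(g)=\min_{A\text{ an option of }\sigma}q_A(g),\qquad V=\min_g\sum_\sigma\psi_\sigma(g).$$
A minimizer yields a CALF with at most $N$ areas and error $V$. Its area in $\sigma$ is a slightly shrunken closed copy of $\sigma$ that still contains $P_\sigma$, intersected with the polyhedron from Lemma 1 if the option came from label.

**Scores.** Suppose $V>0$. A cell is *light* if $w_\sigma\le\lambda V/N$, and light cells get score 0. Sort the other cells into *classes* by their pair $(a,b)$ and by $\lfloor\log_2\min\{w_\sigma,V\}\rfloor$. There are $O(|F|^2\log(N/\lambda))$ classes.

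In each cell fix a point $x_\sigma$, and set
$$z_\sigma=\frac{(1,x_\sigma)}{a(x_\sigma)-b(x_\sigma)}\in\mathbb R^{d+1},$$
or $z_\sigma=0$ if the denominator vanishes. For a nonempty subset $S$ of a class, define $\mathrm{rep}(S)\subseteq S$ as follows.

1. Select a spanner of the vectors $z_\sigma$, $\sigma\in S$.
2. Split $S$ into $O(1)$ *groups* so that, within a group, each coefficient of $z_\sigma$ in this spanner varies by at most $1/(4(d+1))$.
3. In each group, select a spanner of the coefficient vectors of the pairs $(q^a_\sigma,q^b_\sigma)$.
4. Return all selected cells, together with one arbitrary cell of $S$.

Thus $1\le|\mathrm{rep}(S)|=O(1)$. Peel each class into layers: $Q_j$ is rep of what remains after $Q_1,\dots,Q_{j-1}$ are removed. Give the cells of $Q_j$ the score $s(\sigma)=1/j$. This way of turning representatives into scores is due to Varadarajan and Xiao [24].

The total score is at most a number $Z=O(|F|^2\log^2(N/\lambda))$. Let $K=\binom M2+9^3(M+1)|F|^2$, and choose $r\ge3KZ/\lambda$. Since $Z$ depends only logarithmically on $r$, we can take $r=O(M^5\eta^{-1}\log^6(2M/\eta))$.

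> **Algorithm 1: approxCALR$(DS,M,\eta)$**
>
> 1. Compute $F$ by Lemma 2.
> 2. For $t=1,\dots,T$:
>    - Obtain the next partition from Lemma 3.
>    - Compute the options, the value $V$ and the corresponding CALF.
>    - If $V=0$, return this CALF.
>    - Compute the scores and pass $p_t=s/Z$ to Lemma 3.
> 3. Return the CALF with the smallest $V$.

For the analysis, the *test functions* are the separators of the optimum and all functions $k_1f_j+k_2h+k_3h'$ with $0\le j\le M$, $h,h'\in F$ and integers $|k_1|,|k_2|,|k_3|\le4$. There are at most $K$ of them, and they belong to $\mathcal H$ up to positive scaling. A cell is *good* if no test function cuts it, and *bad* otherwise. Put
$$O_\sigma=\sum_{i\in P_\sigma}(e_i^*)^2,\qquad U_\sigma=O_\sigma+\sum_{i\in P_\sigma}(e_i^F)^2.$$

**Lemma 4.** *Let $\sigma$ be a good cell with pair $(a,b)$. Then*
$$\psi_\sigma(f_0)\le(d+2)O_\sigma+O(\lambda)U_\sigma.\tag{3}$$
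*Moreover, $\sigma$ has at least one of the following types.*

- *Type 0: $w_\sigma\le300\,U_\sigma$.*
- *Type $a$: $3|f_0-a|<|a-b|$ on $\sigma$, and $q_\sigma^a(f_0)=O(U_\sigma)$.*
- *Type $b$: $3|f_0-b|<|a-b|$ on $\sigma$, and $q_\sigma^b(f_0)=O(U_\sigma)$.*

*Proof.* No separator cuts $\sigma$, so $\sigma$ meets at most one optimal area $C_k$. Let $A^*=P_\sigma\cap C_k$, which is an island. If $\sigma$ meets no area, let $k=0$ and $A^*=\emptyset$.

For $h,h'\in F$ we have $(f_j-h)^2-(f_j-h')^2=(h'-h)(2f_j-h-h')$, a product of test functions. So which of $h,h'$ is nearer to $f_j$ does not vary over $\sigma$.

At a point served by $f_j$, the member of $F$ nearest to $f_j$ is within $e_i^F+e_i^*$ of $f_j$, and so has residual at most $e_i^F+2e_i^*$. The members nearest to $f_0$ and $f_k$ form a possible pair. Hence
$$E_\sigma\le\sum_{i\in P_\sigma}(e_i^F+2e_i^*)^2\le5U_\sigma.$$

*Inequality (3).* For $j\in\{0,k\}$, let $h_j\in\{a,b\}$ be the one nearer to $f_j$ on $\sigma$. Round the vertex values of $f_j-h_j$ into $\Gamma$, interpolate them affinely, and add $h_j$. This gives a candidate $g_j$.

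The vertex values of $f_j-h_j$ are all nonnegative or all nonpositive. The bound on the relative error is therefore preserved under convex combinations. For every $i\in P_\sigma$,
$$|g_j(x_i)-f_j(x_i)|\le\lambda|f_j(x_i)-h_j(x_i)|\le\lambda\big(|f_j(x_i)-y_i|+e_i\big).$$
By the triangle inequality, every island $A$ satisfies
$$|R_A(g_0,g_k)-R_A(f_0,f_k)|\le\lambda R_A(f_0,f_k)+\lambda\sqrt{E_\sigma}.$$
Apply this to $A=\mathrm{label}(P_\sigma,g_0,g_k)$ and to $A^*$. Lemma 1 gives
$$(1-\lambda)R_A(f_0,f_k)\le\sqrt{d+2}\,\Big((1+\lambda)\sqrt{O_\sigma}+\lambda\sqrt{E_\sigma}\Big)+\lambda\sqrt{E_\sigma}.$$
Since $\psi_\sigma(f_0)\le R_A(f_0,f_k)^2$, squaring proves (3).

*The types.* Put $\xi_i=e_i+e_i^*$, so that $\sum_{i\in P_\sigma}\xi_i^2\le12U_\sigma$. At a point served by $f_j$ we have $|f_j-h_j|\le\xi_i$ and $|h_j-y_i|\le2\xi_i$. If $h_0=h_k$, this one function shows that $\sigma$ has type 0.

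Otherwise, by symmetry, let $h_0=a$ and $h_k=b$. The inequality $3|f_0-a|<|a-b|$ holds everywhere on $\sigma$ or nowhere, because $3f_0-4a+b$ and $3f_0-2a-b$ are test functions.

If it holds nowhere, then $|b-y_i|\le|a-y_i|+3|f_0-a|\le5\xi_i$ at the points served by $f_0$. So $b$ has residual at most $5\xi_i$ on all of $P_\sigma$, and $\sigma$ has type 0.

If it holds everywhere, let $A=\mathrm{label}(P_\sigma,a,b)$. Comparison with $A^*$ gives $R_A(a,b)^2\le48(d+2)U_\sigma$. Outside $A^*$, the residual of $f_0$ is $e_i^*\le\xi_i$. On $A^*$ it is at most
$$|a-y_i|+\tfrac13|a-b|\le\tfrac43|a-y_i|+\tfrac13|b-y_i|\le\tfrac43|a-y_i|+\xi_i.$$
Hence $R_A(f_0,b)\le\frac43R_A(a,b)+\sqrt{12U_\sigma}$, and $\sigma$ has type $a$. ∎

Write $\bar\psi_\sigma=\min\{V,\psi_\sigma(f_0)\}$. The next lemma bounds this quantity even when $\sigma$ is bad.

**Lemma 5.** *If all cells of $Q=\mathrm{rep}(S)$ are good, then $\bar\psi_\sigma=O\big(\sum_{\tau\in Q}U_\tau\big)$ for every $\sigma\in S$.*

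*Proof.* If some $\tau\in Q$ has type 0, then $\bar\psi_\sigma\le\min\{V,w_\sigma\}\le2w_\tau\le600\,U_\tau$, since $\sigma$ and $\tau$ are in the same class. So assume that every cell of $Q$ has type $a$ or $b$.

Let $L$ be the linear functional on $\mathbb R^{d+1}$ with $L(1,x)=f_0(x)-b(x)$. Then $L(z_\tau)\in(2/3,4/3)$ for type $a$, and $L(z_\tau)\in(-1/3,1/3)$ for type $b$. In particular $|L|<4/3$ on the spanner from Step 1. Within a group, $L(z_\tau)$ therefore varies by at most
$$(d+1)\cdot\frac1{4(d+1)}\cdot\frac43=\frac13.$$
So the cells selected in Step 3 from the group of $\sigma$ all have the same type, say $a$. The polynomial $q_\sigma^a$ is a combination of their nonnegative polynomials $q_\tau^a$ with coefficients in $[-1,1]$. Summing over these cells,
$$\psi_\sigma(f_0)\le q^a_\sigma(f_0)\le\sum_\tau q_\tau^a(f_0)=O\Big(\sum_\tau U_\tau\Big).\qquad∎$$

**Theorem 2.** *On every dataset, approxCALR returns a CALF with $\tilde O((M^5/\eta)^d)$ areas. With probability at least $1-1/n$, its squared error is at most $(d+2+\eta)\,\mathrm{OPT}_M$.*

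*Proof.* The number of areas is at most $N$. Assume $E(F)\le2\,\mathrm{OPT}_M$, so that $\sum_\sigma U_\sigma\le3\,\mathrm{OPT}_M$ in every round. If the algorithm stops with $V=0$, we are done.

Otherwise, Lemma 3 gives a round in which the bad cells have total score at most $3KZ/r\le\lambda$. In that round $V\le\sum_\sigma\psi_\sigma(f_0)$, and hence $V\le\sum_\sigma\bar\psi_\sigma$. By (3), the good cells contribute at most $(d+2+O(\lambda))\mathrm{OPT}_M$ to this sum. The light cells contribute at most $\lambda V$.

Now let $\sigma$ be a bad cell in layer $Q_j$ of its class. Every cell in $Q_1,\dots,Q_j$ has score at least $1/j$, so at most $\lambda j\le j/2$ of these cells are bad. Thus at least $j/2$ of the first $j$ layers are entirely good. Each of them is rep of a set containing $\sigma$, and they are disjoint. Averaging Lemma 5 over them gives
$$\bar\psi_\sigma=O(\mathrm{OPT}_M/j)=O\big(s(\sigma)\,\mathrm{OPT}_M\big).$$
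The bad cells that are not light therefore contribute $O(\lambda)\mathrm{OPT}_M$ in total.

Altogether $(1-\lambda)V\le(d+2+O(\lambda))\mathrm{OPT}_M$. The choice of $\lambda$ completes the proof. ∎

### 3.2 Analysis of Time Complexity

It remains to show that the common default model can be computed efficiently.

**Lemma 6.** *Given the polynomials $q_A$ of all options, $V$ and a minimizer can be found in time polynomial in the number of options.*

*Proof.* Each $q_A$ is linear in the vector of monomials of degree at most two in the coefficients of $g$. These vectors lie in a space of fixed dimension. In that space, build the arrangement of the hyperplanes $q_A=q_{A'}$ for options $A,A'$ of the same cell. It has polynomially many faces, and each face determines a cheapest option in every cell.

For each such selection, minimize the sum of the selected quadratics by solving a linear system. No selection gives less than $V$. The selection belonging to a minimizer gives exactly $V$. ∎

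**Theorem 3.** *The expected running time of approxCALR is*
$$n^{2-2/(\lfloor d/2\rfloor+1)+\gamma}\,(MB/\eta)^{O(1)}.$$

*Proof.* The numbers $|F|$, $T$ and $N$ are all $(MB/\eta)^{O(1)}$. In one round, locating the points and choosing the pairs takes time $O(n(N+|F|^2))$.

Each cell makes $O(|\Gamma|^{2d+2})$ calls to label. A call costs $O(|P_\sigma|^{2\beta+\gamma})$, including the computation of $q_A$. Since $2\beta\ge1$, we have $\sum_\sigma|P_\sigma|^{2\beta+\gamma}\le n^{2\beta+\gamma}$.

The partitions, the scores and Lemma 6 take time $(MB/\eta)^{O(1)}$. Lemma 2 adds $n(MB)^{O(1)}$. ∎

### 3.3 Stronger Guarantees in Special Cases

For the largest residual, the factor $d+2$ disappears. The proof is in Appendix B.

**Theorem 4.** *Given $M$, $\varepsilon\ge0$ and any $(M,\varepsilon)$-separable dataset, one can find a CALF with $O((M^2\log 2M)^d)$ areas and all residuals at most $(1+\eta)\varepsilon$. The output is always correct, and the expected time is $n^{2\beta+\gamma}(MB/\eta)^{O(1)}$.*

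The next theorem treats data on which samples reveal the models, as casCALR requires. Like casCALR, it uses extra areas only for points that fit two models. The proof is in Appendix C.

**Theorem 5.** *Let the $x_i\in\mathbb R^d$ be in general position. Suppose a CALF with $M$ areas fits the data exactly, its models are distinct, and each serves more than $2d(M+1)$ points. Let $n'$ be the largest number of points in an area, and let $z\le d\binom{M+1}2$ be the number of points lying on two or more models. Then an exact fit with at most $M+z$ areas can be found in expected time*
$$O\big(M^{d+4}+M(n+(nn')^\beta)\,(n')^{\gamma}\big).$$

Here $n>M^2$, so this bound is never worse than (1). For $d\le3$ it is $O(M^{d+4}+Mn^{1+\gamma})$.

Finally, when $M$ is constant, no extra areas are needed for polynomial time. The proof is in Appendix D.

**Theorem 6.** *On every dataset, a CALF with $M$ areas and squared error at most $(d+2+\eta)\mathrm{OPT}_M$ can be found in time $(nB/\eta)^{O(M^2)}$.*

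## 4 Conclusion and Future Work

In every fixed dimension, CALR can be approximated on arbitrary data with subquadratic dependence on $n$. The dependence is almost linear for $d\le3$. The number of areas is independent of $n$, and the ratio has the right order in $d$ unless $\mathrm{NP}=\mathrm{RP}$.

Several gaps remain. The best ratio lies between $\lfloor d/2\rfloor-1$ and $d+2$. Theorem 1 shows that extra areas are needed, but not that $M^{\Theta(d)}$ are. The polynomial factors in Theorem 3 have degree growing with $d$, and they involve the bit length $B$. We also prove no lower bound on the exponent of $n$, so almost linear time for $d\ge4$ is still open.

## Appendix A. Proof of Theorem 1

Abam et al. [1] encode graphs on the edges of a cyclic polytope. We use higher-dimensional faces, and add gadgets that fix the models and make extra areas useless.

Let $3\le k\le\lfloor d/2\rfloor$, and restrict all CALFs to $\mathbb R^{2k}\subseteq\mathbb R^d$. The *curve points* are $\mu(t)=(t,\dots,t^{2k})$ for $t=1,\dots,L$, and $\mathcal P$ is their hull. All responses are 0 or 1. Scaling by $6k(4k+1)$ makes all coordinates below integers of $O(\log L)$ bits.

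An *anchor* consists of $4k+1$ curve points with response 0, their centroid with response 1, and $2k+1$ further curve points with response 1. A *block* is a set of consecutive curve points, and different blocks are disjoint. We need three observations.

**(i)** Let $I$ be a set of at most $k$ parameters. The affine function equal to $\prod_{s\in I}(t-s)^2$ on the curve vanishes on $\mu(I)$. It is positive at all other curve points and all anchor centroids, so their hull misses $\operatorname{conv}\mu(I)$. Moreover, a hull of curve points and anchor centroids contains the centroid of $\mu(I)$ only if all of $\mu(I)$ are among its generators.

**(ii)** A separator has at most $2k$ zeros on the curve. So for a CALF with $M'$ areas, at most $k(M')^2$ blocks have a hull that meets two areas.

**(iii)** Suppose the hull of an anchor meets at most one area, all residuals on the anchor are at most $\zeta$, and $\zeta'=(2k+1)L^{2k}\zeta<1/4$. Then $|f_0|\le\zeta'$ on $\mathcal P$. The points of the anchor with response 1 lie in an area whose model is within $\zeta'$ of 1 on $\mathcal P$.

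To see (iii), note that one of the at most two models serves $2k+1$ points with response 0. By Lagrange interpolation it is within $\zeta'$ of 0 on $\mathcal P$. So the other model serves all points with response 1. It is then within $\zeta'$ of 1, and serves no point with response 0. The first model cannot belong to the area, because the area would then contain the centroid.

*Part 1.* Let $k=\lfloor d/2\rfloor$. Vertex cover in $k$-uniform hypergraphs is NP-hard to approximate within any constant below $k-1$ [13]. Take such a hypergraph with minimum cover size $\tau$.

Create $J$ blocks. Each holds an anchor and one curve point with response 1 for each vertex. In each block, put a point with response 0 at the centroid of every hyperedge. Fix a small constant $\zeta'$, which determines $\zeta$. Repeat all anchor points and hyperedge points $\lceil kL/\zeta^2\rceil$ times.

Use the default model 0. Use the model 1 on the hull of all points with response 1, except the copies of a minimum cover. By (i), this shows $\mathrm{OPT}_1\le J\tau\le L$.

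Now take a CALF with $M'$ areas and error at most $\alpha\,\mathrm{OPT}_1\le kL$. Its residuals on the repeated points are at most $\zeta$. By (ii), observation (iii) applies in at least $J-k(M')^2$ blocks whose hull meets just one area. In such a block the area contains no hyperedge point. So the vertices outside it form a cover, and each costs at least $(1-\zeta')^2$. One of these covers has size at most
$$\frac{\alpha J\tau}{(J-k(M')^2)(1-\zeta')^2}.$$
For a large constant $J$ and a small $\zeta'$, the ratio is a constant below $k-1$.

*Part 2.* Let $k=3$. We reduce from three-dimensional matching [15] on $3m$ elements, and set $M=m+1$. Use $3M^2+1$ anchors in separate blocks, and one further curve point with response 1 for each element. Put response 0 at the centroid of every three elements that do not form an allowed triple. Also put response 0 at the midpoint between each element and each anchor curve point with response 1.

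Given a perfect matching, use its $m$ triangles as areas, together with the hull of all anchor points with response 1. Take the default model 0 and all other models 1. By (i), the areas are disjoint and the fit is exact.

Conversely, take an exact fit with $M$ areas. By (ii) and (iii), $f_0=0$, and some area contains the points with response 1 of an anchor. The midpoints keep all elements out of this area. So the other $m$ areas contain all $3m$ elements.

Any three elements in one area form an allowed triple, since the model equals 1 at their centroid. No area holds four elements, as two of them would come from the same part. The areas therefore give a perfect matching. ∎

## Appendix B. Proof of Theorem 4

Fix a CALF witnessing separability. Call the points served by $f_0$ *default points*.

**The sub-algorithm $\mathrm{cover}(P,g)$.** Here $P$ is a set of data points, and $g$ is affine or the symbol $\bot$. Call a point of $P$ red if $g$ has residual greater than $(1+\eta)\varepsilon$ there. If $g=\bot$, all points are red.

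Run Lemma 3 with $r=2M^2$. In each cell, find the points of $P$ in the hull of the cell's red points. Try to fit them within $\varepsilon$ by linear programming [23]. If this works in every cell, *succeed* and return the resulting areas, built as in Section 3.1.

Otherwise, give weight 1 to one failing cell. Record at most $d+2$ of its points that no affine function fits within $\varepsilon$; these exist by Helly's theorem. After $T$ rounds, *fail* and return the recorded points.

Since $3\binom M2/r<1$, a failing run has chosen at least one cell that no separator cuts. Such a cell meets at most one area. This has two consequences.

- **(a)** If $g$ fits all default points of $P$ within $(1+\eta)\varepsilon$, then cover succeeds. Indeed, in an uncut cell all red points lie in one area, and so does their hull.
- **(b)** If $\mathrm{cover}(P,\bot)$ fails, then one of the at most $(d+2)T$ recorded points is a default point.

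**Finding the default model.** We choose successive directions as in [16], and remove the outer parts of the data that need no default model. Maintain a polyhedron $\Omega$, the set $P$ of data points in it, and a list $u_1,u_2,\dots$ of data points. Initially $\Omega=\mathbb R^d$ and the list is empty.

Repeat the following step while some affine function $\ell$ vanishes on the list but not on all of $P$. Let $0=t_0<\dots<t_m$ consist of 0 and the values of $|\ell|$ on $P$. Put $P_s=\{x\in P:|\ell(x)|>t_s\}$.

- If $\mathrm{cover}(P_0,\bot)$ succeeds, let $s=0$.
- Otherwise, note that cover succeeds on $P_m=\emptyset$. By bisection, find $s$ such that the call on $P_{s-1}$ failed and the call on $P_s$ succeeded. No monotonicity is needed. Branch over the points recorded for $P_{s-1}$, appending one to the list in each branch.

If $s<m$, keep the areas found for $P_s$, after intersecting each with $\Omega\cap\{\ell\ge t_{s+1}\}$ and with $\Omega\cap\{\ell\le-t_{s+1}\}$. Then replace $\Omega$ by $\Omega\cap\{|\ell|\le t_s\}$.

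The list stays affinely independent. Each step lengthens it or lowers the dimension of the affine hull of $P$ and the list, and this dimension never grows. So a branch ends after at most $d+1$ steps, with $P$ inside the affine hull of the list. By (b), some branch lists only default points.

On that branch, let $\ell_j$ be the function used when $u_j$ was chosen. It vanishes at the earlier list points. At the later list points and on the final $P$, its absolute value is at most $|\ell_j(u_j)|$. Write $x\in P$ as an affine combination $\sum_j\mu_ju_j$. Applying $\ell_j$ gives $|\mu_j|\le1+\sum_{i>j}|\mu_i|$, and hence $\sum_j|\mu_j|<2^{d+1}$.

Each $f_0(u_j)$ is within $\varepsilon$ of the response at $u_j$. Guess these values to precision $\eta\varepsilon/2^{d+1}$. One of the resulting $O(\eta^{-d-1})$ interpolants $g$ is within $\eta\varepsilon$ of $f_0$ on $P$. For this $g$, $\mathrm{cover}(P,g)$ succeeds by (a).

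We try all branches and guesses. At the first success, we intersect the returned areas with $\Omega$, add the areas kept on that branch, and use the default model $g$. These areas are disjoint, and there are at most $(2d+3)N$ of them. All residuals are at most $(1+\eta)\varepsilon$.

There are $(MB/\eta)^{O(1)}$ calls to cover. By (2), each takes expected time $n^{2\beta+\gamma}(MB)^{O(1)}$. ∎

## Appendix C. Proof of Theorem 5

We keep the sampling idea of [18], but test samples on a small subset and process the hull queries in batches.

Two distinct affine functions agree on at most $d$ of the $x_i$. This gives the bound on $z$. It also shows that an affine function fitting more than $d(M+1)$ data points is a model.

To find a new model, take $d(M+1)^2+1$ points that lie on no model found so far, or all such points if there are fewer. More than $d(M+1)$ of them lie on one new model. In the first case this is the pigeonhole principle. In the second, it holds because an undiscovered model has lost at most $dM$ of its points.

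Sample $d+1$ of these points, and test their interpolant on the others. A trial costs $O(M^2)$ and succeeds with probability $\Omega(M^{-d-1})$. All models are thus found in expected time $O(M^{d+4}+Mn)$.

Let $D_k$ be the set of points lying on the $k$th model found and on no other. Call an index $j$ *valid* if the hulls of the sets $D_k$ with $k\ne j$ are disjoint, and each contains only data points lying on its own model. The index of the true default model is valid.

First test the index with the largest $D_j$. All other sets have size at most $n'$. If this index is invalid, it belongs to an area, so $|D_j|\le n'$ as well, and we test all indices. In total we make $n$ hull queries on each of at most $M+1$ sets of size at most $n'$. We also separate all pairs of sets by linear programming, in time $O(Mn)$ [23]. Bound (2) gives the stated time.

For a valid $j$, the halfspaces found define $M$ disjoint areas, each containing exactly the data points in the corresponding hull. A point outside these areas and off model $j$ lies on at least two models. Give each such point a one-point area. ∎

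The responses are used only to form interpolants of $d+1$ points and to test whether these fit other points. On a given dataset there are finitely many such tests. Their outcomes do not change if we test with a sufficiently small tolerance and perturb the responses by sufficiently smaller noise. So the algorithm also handles small noise, and fits the data within that tolerance.

## Appendix D. Proof of Theorem 6

The value $\mathrm{OPT}_M$ is zero or lies between $2^{-O(B)}$ and $2^{O(B)}$. So among $O(B)$ values we can guess $v$ with $\sqrt{\mathrm{OPT}_M}\le v\le2\sqrt{\mathrm{OPT}_M}$. Also guess the number of nonempty optimal areas.

For each model, guess a spanner of the vectors $(1,x_i)$ of the points it serves. At these at most $d+1$ points, the model is within $v$ of the responses. Guess its values there to precision $\lambda v/((d+1)n)$. An interpolant $g_k$ of the correct guesses is within $\lambda v/n$ of $f_k$ at every point that $f_k$ serves. With these models, the optimal areas have error at most $(1+2\lambda)^2\mathrm{OPT}_M$.

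For each pair of areas, guess which of the $O(n^d)$ splits of the data by a hyperplane their separator induces. Choose a hyperplane that strictly realizes this split. We obtain disjoint open polyhedra $\Omega_k$, where $\Omega_k$ contains the data points of $C_k$. Shrink each to a closed polyhedron with the same data points.

Run label on the data in each $\Omega_k$ with the models $g_0,g_k$, and intersect the result with $\Omega_k$. By Lemma 1, the total error is at most $(d+2)(1+2\lambda)^2\mathrm{OPT}_M\le(d+2+\eta)\mathrm{OPT}_M$. There are $(nB/\eta)^{O(M^2)}$ guesses, and we return the best result. ∎
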